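\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\snk}{\mathsf{t}}

\title{One State Is as Hard as All of Them: Near-Linear Quantum Lower Bounds for Dynamic Programming and Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that quantum computers offer no generic polynomial speedup in the number of states for dynamic programming, even if only the value or the best action of a single state is wanted. For every $\delta>0$, either task needs $\Omega(S^{1-\delta}\sqrt{A})$ quantum queries on deterministic Markov Decision Processes (MDPs) with $S$ states, $A$ actions, and horizon $O(\log S)$. This matches quantum backward induction up to a factor of $S^{\delta}$ and logarithms, improves on the known $\Omega(\sqrt{SA})$ bound, and answers Ronagh's question about a quadratic speedup in the negative. The bound comes from a statement about graphs: detecting a directed $\src$--$\snk$ path of constant length among $M$ possible edges needs $\Omega(M^{1-\delta})$ quantum queries. For stochastic MDPs with horizon $H$ and accuracy $\varepsilon$ we obtain $\Omega(H^{1.5}S^{1-\delta}\sqrt{A}/\varepsilon)$, with analogues in the discounted and undiscounted settings. We also derive regret lower bounds, nearly tight in $S$ and $A$ for every budget $\beta\geq1$, in the online-offline model of Ambainis, Doriguello, and Lim.
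\end{abstract}

\section{Introduction}

Dynamic programming solves a sequential decision problem by attaching a value to each of its states. It underlies planning in Markov Decision Processes (MDPs)~\cite{puterman} and much of reinforcement learning (RL). Its weakness is the number of states $S$. This is typically exponential in the description of the problem, while the number of actions $A$ and the horizon $H$ are polynomial.

Quantum algorithms for general MDPs improve the dependence on $A$, on the accuracy, and in part on the horizon~\cite{wang,luo,adl,doriguello}, but they all remain linear in $S$. This is expected when the output is a policy, which has $S$ entries. However, an agent standing in a given state needs only its next action, and dynamic programming in combinatorial optimisation often asks for a single number. For such questions, polynomial speedups in $S$ do exist under extra structure, such as a lattice of subsets~\cite{abikpv} or convexity~\cite{sutter}. Whether there is a general speedup has been an open problem~\cite{ronagh}.

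In this work we show that there is none. Already for a logarithmic horizon, and up to a factor of $S^\delta$, learning about one state costs as many quantum queries as solving the whole MDP. We then use the same hard instances for online learning, where Ambainis, Doriguello, and Lim~\cite{adl} asked for regret lower bounds in their hybrid online-offline model.

\subsection{Preliminaries}

\textbf{Notations:} We write $[n]:=\{1,\dots,n\}$ and $x^X:=\prod_{i\in X}x_i$, and $\widetilde O(\cdot)$ suppresses polylogarithmic factors. Graphs are directed and may have parallel edges. A subgraph is given by one bit per edge, and edges with bit $1$ are called \emph{open}. Two distributions on $\{0,1\}^n$ are \emph{$q$-wise indistinguishable} if every polynomial of degree at most $q$ has the same mean under both. Constants in our results may depend on $\delta$.

\textbf{Quantum Preliminaries:} The rewards $r(s,a)\in[0,1]$ are known. The transition kernel $p$ is available through a unitary
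\[
\mathcal Q_p:|s\rangle|a\rangle|0\rangle\mapsto\sum_{s'}\sqrt{p(s'|s,a)}\,|s\rangle|a\rangle|s'\rangle,
\]
its inverse, and their controlled versions. Each use is one query. If the MDP is deterministic with successor function $f$, then $\mathcal Q_p$ adds $f(s,a)$ modulo $S$ to the third register. Otherwise, an algorithm has to work for any unitary with the above action. Algorithms must succeed with probability at least $2/3$, and their time and memory are unrestricted.

\textbf{MDP Preliminaries:} All MDPs are time-independent. We write $V^*(s)$ for the largest expected total reward from $s$, either over $H$ steps or with discount factor $\gamma=1-1/\Gamma$. We write $Q^*(s,a)$ for the same quantity when the first action is $a$. Given a state $s_0$, \emph{value estimation} asks for $V^*(s_0)$ up to additive error $\varepsilon$, and \emph{action selection} asks for an action $a$ with $Q^*(s_0,a)\geq V^*(s_0)-\varepsilon$. For a weakly communicating undiscounted MDP, $g^*$ is the optimal gain and $\Lambda$ bounds the span of the optimal bias~\cite{puterman}.

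\section{Planning from a single state under a generative model}

\subsection{Deterministic MDPs}

Backward induction with quantum maximum finding~\cite{dh} solves a deterministic MDP with $\widetilde O(HS\sqrt A)$ queries; see also~\cite{caroppo}. Ronagh~\cite{ronagh} formalised the single-state problem and proved the following.

\begin{fact}[\cite{ronagh}]
For $H=\Omega(\log S)$, finding an optimal first action in a deterministic MDP, given query access to its transitions and rewards, needs $\Omega(SA)$ classical queries and $\Omega(\sqrt{SA})$ quantum queries.
\end{fact}

He asked whether a quadratic speedup is attainable at the price of a polynomial in $H$. An early version of~\cite{ronagh} had announced such a speedup in $S$. Our main result excludes every bound of the form $S^{1-c}\poly(A,H)$ with $c>0$.

\begin{result}\label{res:det}
For every $\delta>0$ there is a constant $C$ such that the following holds for all $S\geq C$, $A\geq2$, and $H\geq C(1+\log_AS)$. On deterministic finite-horizon MDPs, value estimation and action selection with $\varepsilon=H/4$ both need
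\[
\Omega\big(S^{1-\delta}\sqrt A\big)
\]
quantum queries.
\end{result}
\begin{proof}See Appendix~\ref{app:mdp}.\end{proof}

The source of hardness is the simplest dynamic program, reachability in a bounded number of steps.

\begin{result}\label{res:graph}
For every $\delta>0$ there is an integer $h$ such that, for all sufficiently large $M$, there are a graph $G$ with at most $M$ edges, vertices $\src,\snk$, and $M^{1-\delta}$-wise indistinguishable distributions $\mathcal D_0,\mathcal D_1$ on subgraphs of $G$ for which:
\begin{enumerate}
\item under $\mathcal D_1$, with probability at least $0.99$, there is an open $\src$--$\snk$ path with at most $h$ edges;
\item under $\mathcal D_0$, with probability at least $0.99$, there is no open $\src$--$\snk$ path.
\end{enumerate}
In particular, telling these two cases apart needs $\Omega(M^{1-\delta})$ quantum queries to the edge bits.
\end{result}
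\begin{proof}See Appendix~\ref{app:graph}.\end{proof}

Direction matters here: in an undirected graph, the span program of Belovs and Reichardt~\cite{br} separates the two cases with $O(\sqrt{Mh})$ queries. Some loss $\delta>0$ is also necessary, since a quantum walk finds any certificate of constant size $h$ with $O(M^{h/(h+1)})$ queries~\cite{ed}.

Earlier techniques fall short of Result~\ref{res:graph} for several reasons. A path is a short certificate, so the positive adversary method cannot prove more than $O(\sqrt{Mh})$~\cite{ss}. Graph collision~\cite{mss}, composed with OR, is a reachability problem with $h=3$; see~\cite{gc,gz} for recent progress on it and on subgraph detection. But graph collision on $n$ vertices and $E$ edges costs $O(\min\{n^{2/3},\sqrt E\})$ queries, so this reduction cannot give more than $M^{5/8}$. The closest results in spirit are the near-linear bounds for constant-depth circuits~\cite{ckk,bt} and Sherstov's bound for constant-width DNFs~\cite{sherstov}. These constructions use one hard subcomputation in many places. A graph cannot do so directly, because a path that enters a shared subgraph forgets where it came from.

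Our construction provides this sharing. Its core is a random bipartite graph of degree about $m$ in which some nodes are secretly \emph{marked}. Each mark is the OR of $m$ edge bits. No edge joins two marked nodes, except for a few \emph{special} edges, which are present only if a hidden bit is $1$. Each node on the right receives at most one special edge. A path must cross from a marked node to a marked node and then traverse a mirror image of the graph, much as in uncomputation~\cite{bennett}. The only useful way back is the special edge it came by. Many paths can therefore share the structure without being confused with one another.

The structure costs about $m$ edges per path. We show that reading the hidden bit also costs about $m$ queries, whereas Grover search over $m$ private edges would cost $\sqrt m$. The proof uses the polynomial method~\cite{beals}. First, cycles of the random graph contribute almost nothing to a bounded low-degree polynomial. Here we follow the idea of~\cite{as,acl} and compare with instances in which cycles are far more frequent. What remains are forests whose leaves are marks. Marks are expensive, so these forests have few leaves, and almost all their nodes have degree two. We then parametrise the distribution so that nodes of degree two involve only parameters in the \emph{interior} of their allowed range. There a bounded polynomial of degree $q$ varies at rate $q$ rather than $q^2$.

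Finally, we use such hidden bits as keys to encrypt every edge of an arbitrary graph. This multiplies both its size and the cost of reading it by about $m$. A constant number of rounds gives Result~\ref{res:graph}.

\subsection{Stochastic MDPs}

Wang et al.~\cite{wang} gave quantum algorithms for discounted MDPs and proved that a whole policy costs $\Omega(\Gamma^{1.5}S\sqrt A/\varepsilon)$ queries. Luo et al.~\cite{luo} proved the finite-horizon counterpart of this lower bound. Further algorithms appear in~\cite{luo,adl,doriguello}, see Table~\ref{tab}. We show that a single action, or a single number, is nearly as expensive.

\begin{result}\label{res:sto}
For every $\delta>0$ there is a constant $C$ such that the following holds for all $S\geq C$ and $A\geq2$, provided that $H$, $\Gamma$, or $\Lambda$, respectively, is at least $C(1+\log_AS)$.
\begin{enumerate}
\item For finite-horizon MDPs and $\varepsilon\leq H/C$, value estimation and action selection need $\Omega(H^{1.5}S^{1-\delta}\sqrt A/\varepsilon)$ quantum queries.
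\item For discounted MDPs and $\varepsilon\leq\Gamma/C$, they need $\Omega(\Gamma^{1.5}S^{1-\delta}\sqrt A/\varepsilon)$ quantum queries.
\item For weakly communicating undiscounted MDPs and $\varepsilon\leq1/C$, estimating $g^*$ up to $\varepsilon$ needs $\Omega(\sqrt\Lambda\,S^{1-\delta}\sqrt A/\varepsilon)$ quantum queries.
\end{enumerate}
\end{result}
\begin{proof}See Appendix~\ref{app:mdp}.\end{proof}

For polylogarithmic horizons, the first two bounds settle the exponents of $S$, $A$, and $1/\varepsilon$. For constant $A$ and $\varepsilon\leq\Gamma^{-1/2}$, the second also matches the algorithm of~\cite{wang} in $\Gamma$.

\begin{table}[t]
\centering
\caption{Quantum query complexity of estimating the optimal value of one state (or the optimal gain), up to polylogarithmic factors. The bound marked $\dagger$ assumes $\varepsilon\leq\Gamma^{-1/2}$, and the bound marked $\ddagger$ assumes a span-contracting Bellman operator.}
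\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Setting & Upper bound & Lower bound (this work)\\\hline
Deterministic & $HS\sqrt A$ & $S^{1-\delta}\sqrt A$\\\hline
Finite-horizon & $H^{2.5}S\sqrt A/\varepsilon$~\cite{doriguello} & $H^{1.5}S^{1-\delta}\sqrt A/\varepsilon$\\\hline
Discounted & $\Gamma^{2.5}S\sqrt A/\varepsilon$~\cite{doriguello},\ \ $\Gamma^{1.5}SA/\varepsilon$~\cite{wang}$^\dagger$ & $\Gamma^{1.5}S^{1-\delta}\sqrt A/\varepsilon$\\\hline
Undiscounted & $\Lambda S\sqrt A/\varepsilon$~\cite{adl}$^\ddagger$ & $\sqrt\Lambda\,S^{1-\delta}\sqrt A/\varepsilon$\\\hline
\end{tabular}
\end{table}

\section{Online learning of MDPs}

In the model of~\cite{adl}, the agent alternates between two kinds of phases. In an online phase it acts classically and accumulates regret. After an online phase of length $\tau\geq1$, it may query $\mathcal Q_p$ and its inverse $O(\tau^\beta)$ times free of charge, where $\beta$ is the \emph{budget}. If every episode starts in $s_0$ and episode $j$ uses policy $\pi^{(j)}$, the regret after $T$ steps is
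\[
\operatorname{Regret}_H(T):=\sum_{j=1}^{T/H}\big(V^*(s_0)-V^{\pi^{(j)}}(s_0)\big).
\]
The quantum algorithm of~\cite{adl} loses $\widetilde O(H^3S\sqrt A/(jH)^\beta)$ in episode $j\geq2$, and no episode loses more than $H$. Its regret for $\beta\geq1$ is therefore $\widetilde O(H+(H^2S\sqrt A)^{1/\beta})$. That algorithm plans for all states, so one might hope to do better by planning only for the states actually visited. The next result shows that the exponents of $S$ and $A$ cannot be improved.

\begin{result}\label{res:regret}
Let $\delta,S,A,H$ be as in Result~\ref{res:sto} and let $\bar\beta:=\max\{1,\beta\}$. For every agent with budget $\beta$ and every multiple $T$ of $H$, there is a finite-horizon MDP with a fixed initial state on which
\[
\E[\operatorname{Regret}_H(T)]=\Omega\Big(\min\Big\{T,\ \big(S^{1-\delta}\sqrt{AH}\big)^{1/\bar\beta}\Big\}\Big).
\]
This holds even if the agent keeps quantum memory between phases.
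\end{result}
\begin{proof}
Take the doubled stochastic instance of Appendix~\ref{app:mdp} with $\eta=1$ and a uniformly random hidden bit. An online step can be simulated by one query and a measurement. Hence the first $T'$ online steps and the offline phases among them use $O(T'^{\bar\beta})$ queries. Put $T':=\min\{T,c(S^{1-\delta}\sqrt{AH})^{1/\bar\beta}\}$ for a small constant $c$. By Lemma~\ref{lem:blind}, in each of the first $\lceil T'/H\rceil$ episodes the first action enters the wrong copy with probability at least $0.49$. By Lemma~\ref{lem:gap}, doing so loses $\Omega(H)$, except on instances of total probability at most $0.03$. No episode has negative regret, so the average regret over instances is $\Omega(T')$.
\end{proof}

\section{Conclusions and future work}

We showed that the number of states is an obstacle for quantum dynamic programming even when the answer is one bit, the dynamics are deterministic, and the horizon is logarithmic. Polynomial speedups in $S$, such as those of~\cite{abikpv,sutter}, must therefore rely on structure in the problem.

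Our bounds are for black-box access, and they do not determine the complexity on any particular graph, such as the hypercube studied in~\cite{abikpv}. They also lose a factor of $S^\delta$. Our path length is $h=(1/\delta)^{O(1/\delta)}$, while~\cite{ed} only forces $h\geq1/\delta-1$. It would be interesting to find the true trade-off, and to decide whether deterministic MDPs with a polylogarithmic horizon need $S/\poly\log S$ queries.

\appendix

\section{Hard graphs for reachability}\label{app:graph}

In this section we prove Result~\ref{res:graph}. We need two standard facts and three auxiliary lemmas.

\begin{fact}[\cite{beals}]\label{fact:poly}
Suppose that the entries of an oracle are affine functions of some bits. Then the acceptance probability of an algorithm making $q$ queries is a polynomial of degree at most $2q$ in these bits.
\end{fact}

\begin{fact}[Markov and Bernstein inequalities~\cite{be}]\label{fact:mb}
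A real polynomial $f$ of degree $D$ satisfies $\max_I|f'|\leq(2D^2/|I|)\max_I|f|$ on every interval $I$. A trigonometric polynomial $f$ of degree $D$ satisfies $\max_{\mathbb R}|f'|\leq D\max_{\mathbb R}|f|$.
\end{fact}

The first lemma is the multivariate form of Bernstein's growth bound.

\begin{lemma}\label{lem:growth}
Let $I$ be a real interval, let $f$ be a complex polynomial of total degree at most $D$ with $|f|\leq B$ on $I^n$, and let $z\in\mathbb C^n$.
\begin{enumerate}
\item[(a)] If every $z_j$ is within $R|I|$ of the midpoint of $I$, then $|f(z)|\leq Be^{2DR}$.
\item[(b)] If every $z_j$ is within $R|I|$ of an endpoint of $I$, then $|f(z)|\leq B\min\{e^{2D\sqrt R},(2+4R)^D\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale so that $I=[-1,1]$. Suppose that every $z_j$ lies in the ellipse $|z-1|+|z+1|\leq2\cosh\tau$. Then $z_j=c_j\cos(\phi_j+i\tau)$ for some $c_j\in[0,1]$ and real $\phi_j$. The function $\vartheta\mapsto f((c_j\cos(\phi_j+\vartheta))_j)$ is a trigonometric polynomial of degree at most $D$, bounded by $B$ on $\mathbb R$. By the maximum principle, its value at $i\tau$ has modulus at most $Be^{D\tau}$.

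In (a) we may take $\tau=2R$, since the ellipse contains the disc of radius $\sinh\tau$ about $0$. In (b) we may take $\cosh\tau=1+2R$, which gives $\tau\leq2\sqrt R$ and $e^\tau\leq2+4R$.
\end{proof}

\begin{lemma}[Thinning]\label{lem:thin}
Let $P(y,y')$ have degree at most $D$ and satisfy $|P|\leq B$ on Boolean inputs. Substitute $y_j=x_{o(j)}\zeta_j$, where $o$ is any map and the $\zeta_j$ are independent bits of mean $\kappa\in(0,1]$. For every $d\geq0$, there is a polynomial of degree at most $d$ in $x$ and at most $D$ in $y'$ that is within $2Be^{4D\sqrt\kappa}4^{-d}$ of $\E_\zeta P$ on all Boolean $(x,y')$.
\end{lemma}
\begin{proof}
Take $P$ multilinear. Then $\E_\zeta P=\sum_j\kappa^jP_j(x,y')$, where $P_j$ has degree at most $j$ in $x$. For fixed Boolean $(x,y')$, the polynomial $\sum_jz^jP_j$ has degree at most $D$ and is bounded by $B$ on $[0,1]$. Lemma~\ref{lem:growth}(b) and Cauchy's estimate on the circle $|z|=4\kappa$ give $\kappa^j|P_j|\leq Be^{4D\sqrt\kappa}4^{-j}$. Discard the terms with $j>d$.
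\end{proof}

The third lemma describes Shearer's extremal distribution for the Lov\'asz local lemma~\cite{shearer}. Consider a finite set $I$ of objects. Each object $e$ uses between $1$ and $c$ \emph{resources} and has an \emph{activity} $a_e\geq0$. A \emph{packing} is a set of objects no two of which share a resource. The \emph{load} of a resource is the total activity of the objects that use it.

\begin{lemma}\label{lem:shearer}
If all loads are at most $1/(4c)$, there is a random packing $F$ with $\Pr[J\subseteq F]=a^J$ for every packing $J$. Moreover, $\Pr[F\cap J=\emptyset]\leq\exp(-\sum_{e\in J}a_e)$ for every $J\subseteq I$.
\end{lemma}
\begin{proof}
Let $Z(J):=\sum(-1)^{|J'|}a^{J'}$, summed over packings $J'\subseteq J$. Let $\mathcal N(J)$ be the set of objects that share a resource with a member of $J$; it contains $J$. For $e\in J$,
\[
Z(J)=Z(J\setminus e)-a_eZ(J\setminus\mathcal N(e)).
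\]
We show by induction on $|J|$ that $Z(J)\geq(1-2a_e)Z(J\setminus e)>0$. The objects of $\mathcal N(e)$ have total activity at most $1/4$. Removing them one at a time and using the induction hypothesis gives $Z(J\setminus e)\geq\frac12Z(J\setminus\mathcal N(e))$, and the claim follows from the recurrence.

Since $Z>0$, the recurrence shows that $Z$ is non-increasing under inclusion. Hence $Z(J)\leq(1-a_e)Z(J\setminus e)$.

For packings $J$, set $\Pr[F=J]:=a^JZ(I\setminus\mathcal N(J))\geq0$. This equals $\sum(-1)^{|J'\setminus J|}a^{J'}$, summed over packings $J'\supseteq J$. M\"obius inversion gives $\Pr[J\subseteq F]=a^J$, and in particular total mass $1$. By inclusion-exclusion, $\Pr[F\cap J=\emptyset]=Z(J)\leq\prod_{e\in J}(1-a_e)$.
\end{proof}

A \emph{network with $n$ wires} is a graph with \emph{entries} $\src_1,\dots,\src_n$ that have no incoming edges and \emph{exits} $\snk_1,\dots,\snk_n$ that have no outgoing edges. A subgraph \emph{realises} $w\in\{0,1\}^n$ if an open $\src_i$--$\snk_j$ path exists exactly when $i=j$ and $w_i=1$. It does so \emph{with length $h$} if these paths can be chosen with at most $h$ edges.

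To \emph{plug} a network into edges $e_1,e_2,\dots$ of another graph, delete each $e_i$ and identify $\src_i,\snk_i$ with its tail and head. Surplus wires stay unattached. Suppose the network's subgraph realises $w$ with length $h$. Then reachability between the original vertices is as if $e_i$ had bit $w_i$, and distances grow by a factor of at most $h$.

For the rest of this section, $k\geq2$ is a fixed integer, $\Delta$ is a large integer, implied constants depend only on $k$, and
\[
m:=\Delta^k,\qquad D:=m/\Delta,\qquad N:=m^5/\Delta,\qquad\ell:=k(k+15).
\]

\subsection{One hidden bit on many wires}

\begin{theorem}\label{thm:core}
There are a network with $N$ wires and $O(Nm\Delta^2)$ edges, and distributions $\nu_0,\nu_1$ on its subgraphs, such that:
\begin{enumerate}
\item a sample of $\nu_b$ realises $(b,\dots,b)$ with length $O(1)$, except with probability $e^{-\Omega(\Delta)}$;
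\item $|\E_{\nu_1}P-\E_{\nu_0}P|=O(1/\Delta)$ for every real polynomial $P$ of degree at most $D$ with $|P|\leq1$ on Boolean inputs.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{The network.} Take two sets $U,V$ of $m^5$ \emph{nodes} each, and give each wire its own $\Delta$ nodes of $U$. Between $U$ and $V$ place a \emph{mixer}, made of two butterflies in series as in Valiant's routing scheme~\cite{valiant}. It has layers $0,\dots,12k$, each a copy of $[\Delta]^{6k}$. A string in layer $j-1$ is joined to every string in layer $j$ that agrees with it outside coordinate $j$ modulo $6k$. Each $u\in U$ has \emph{connecting edges} to its own $m$ vertices of the first layer. Each $v\in V$ has connecting edges from its own $m$ vertices of the last layer.

Join the entry $\src_i$ to each of its nodes $u$ by $m$ parallel \emph{gate edges of $u$}. Now add a disjoint copy of everything so far with all edges reversed, and let $\snk_i$ be the copy of $\src_i$. Finally, join each $v\in V$ to its copy by $m$ parallel \emph{gate edges of $v$}. There are $O(m^6\Delta)=O(Nm\Delta^2)$ edges, and all paths have length $O(1)$.

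A \emph{route} $e$ is a path through all layers of the mixer. It links a node $u(e)\in U$ to a node $v(e)\in V$. Each mixer vertex lies on $m^{12}$ routes, and each pair $(u,v)$ is linked by $m^8$ routes. Any $6k$ consecutive steps rewrite all coordinates, which gives the following property.
\begin{itemize}
\item[$(*)$] For a uniformly random route through a given mixer vertex, $u(e)$ and $v(e)$ are independent, and at least one of them is uniform on its side.
\end{itemize}

\textbf{The distribution $\nu_b$.} Each node $z\in U\cup V$ independently receives a sign $\xi_z$, equal to $+1$ and $-1$ with probability $1/12$ each and to $0$ otherwise. A node of sign $+1$ is \emph{marked} with probability $1/2$, and no other node is marked. Let $x_z$ indicate a mark. Each gate edge of a marked node is open independently with probability $1/m$. All other gate edges are closed.

Let $c:=12k+2$, $\theta:=1/(24c)$, and $\alpha:=\theta m^{-12}$. Each route $e$ gives two objects:
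\begin{itemize}
\item an \emph{ordinary} one, which uses the mixer vertices of $e$ and has activity $a_e=\alpha(1-\xi_{u(e)}\xi_{v(e)})$;
\item a \emph{special} one, which uses these vertices and also $v(e)$, and has activity $a'_e=\alpha b/m$.
\end{itemize}
The symmetric signs keep the marks from showing in the degrees, as in quiet planting~\cite{kz}. All loads are at most $3\theta$, so we can draw a packing by Lemma~\ref{lem:shearer}, independently of the gate edges given the signs and marks. The open mixer edges are those of the chosen routes. Connecting edges are always open, and each reversed edge has the same bit as its original.

\textbf{Proof of item 1.} The chosen routes are vertex-disjoint. An open $\src_i$--$\snk_j$ path therefore follows one chosen route from a marked node $u$ of wire $i$ to a marked node $v$. It then follows the reversal of a chosen route to a marked node $u'$ of wire $j$. Ordinary routes between marked nodes have activity zero, so both routes are special and $b=1$. At most one special route ends in $v$. Hence $u=u'$ and $i=j$.

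Now let $b=1$. Call a node \emph{live} if one of its gate edges is open. Nodes are live independently, each with probability at least $1/48$. Except with probability $e^{-\Omega(\Delta)}$, every wire has at least $\Delta/100$ live nodes and $V$ has at least $m^5/100$. The special routes between one pair of nodes have total activity $m^8\alpha/m=\theta m^{-5}$. By Lemma~\ref{lem:shearer}, a given wire then has no special route between live nodes with probability at most $e^{-\theta\Delta/10^4}$. A union bound over the wires proves item 1.

\textbf{Proof of item 2.} We proceed in four steps.

\emph{Step 1: few marks matter.} Set the connecting edges to $1$ in $P$, and identify each reversed edge with its original. Apply Lemma~\ref{lem:thin} to the gate edges, with $\kappa=1/m$ and $d:=\sqrt D$. Since $D\sqrt\kappa=d/\sqrt\Delta$, the error is $O(2^{-d})=O(1/\Delta)$. We may thus replace $P$ by a polynomial $\widetilde P$ of degree at most $d$ in the marks and at most $D$ in the mixer edges, with $|\widetilde P|\leq2$ on Boolean inputs.

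If the open mixer edges form a family $F$ of vertex-disjoint routes, each edge bit is the sum of the indicators $1[e\in F]$ over the routes $e$ through that edge. On such inputs we can therefore write
\[
\widetilde P=\sum_{J,X}c_{J,X}\,x^X\,1[J\subseteq F].
\]
Here $J$ ranges over families of at most $D$ vertex-disjoint routes, and $X$ over sets of at most $d$ nodes. We view $J$ as an undirected multigraph on $U\cup V$ with edges $\{u(e),v(e)\}$. Let $\cyc(J)$ be its number of edges, minus its number of nodes, plus its number of components. This is zero exactly when $J$ is a forest.

\emph{Step 2: only forests matter.} Call an \emph{ensemble} any joint distribution of marks $x$ and activities $a_e,a'_e\geq0$ with $a_e+a'_e\leq3\alpha$ and $a'_e\leq\alpha/m$. Draw the routes by Lemma~\ref{lem:shearer}. Then the mean of $\widetilde P$ is $\E\,\Sigma(x,a,a')$, where
\[
\Sigma(x,a,a'):=\sum_{J,X}c_{J,X}\,x^X\pi_J(a,a'),\qquad
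\pi_J(a,a'):=\sum_{\substack{J'\subseteq J\\ v(\cdot)\text{ injective on }J'}}(a')^{J'}a^{J\setminus J'}.
\]
Note that $|\Sigma|\leq2$ for all non-negative activities with loads at most $1/(4c)=6\theta$. Define
\[
\Psi(K):=\sum_{J,X}c_{J,X}\,K^{\cyc(J)}\,\E[x^X\pi_J(a,a')],
\]
a polynomial of degree at most $D$ in $K$. The mean of $\widetilde P$ is $\Psi(1)$. We call $\Psi(0)$, which keeps only forests, the \emph{forest mean}. We claim that, for every ensemble,
\begin{equation}\label{eq:forest}
|\Psi(1)-\Psi(0)|\leq8/m.
\end{equation}

Fix an integer $K\in[1,m^3]$ and colour the nodes independently and uniformly with $K$ colours. Multiply both activities of a route by $K$ if its two end nodes have the same colour, and by $0$ otherwise. On average over the colouring, this multiplies $\pi_J$ by $K^{\cyc(J)}$. So $\Psi(K)$ is the expectation of $\Sigma$ at the modified activities.

Suppose no colour takes more than a $2/K$ fraction of $U$ or of $V$. By $(*)$, each mixer vertex has modified load at most $m^{12}\cdot(2/K)\cdot3K\alpha=6\theta$. Each $v\in V$ has modified load at most $2\theta$. Hence $|\Sigma|\leq2$.

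By the Chernoff bound, the remaining colourings have probability at most $2m^3e^{-m^2/3}$. For these, scale all modified activities by a variable $z$. Then $\Sigma$ is a polynomial of degree at most $D$ in $z$, bounded by $2$ on $[0,1/K]$. Lemma~\ref{lem:growth}(b) bounds it at $z=1$ by $2(4K)^D=e^{O(m\log m)}$. These colourings thus contribute $o(1)$, and $|\Psi(K)|\leq3$.

Let $B$ be the maximum of $|\Psi|$ on $[0,m^3]$. By Fact~\ref{fact:mb}, $|\Psi'|\leq2D^2B/m^3\leq2B/m$ there. Every point of the interval is within $1$ of an integer in $[1,m^3]$, so $B\leq3+2B/m$. Hence $B\leq4$, and \eqref{eq:forest} follows. In particular, every forest mean has modulus at most $3$.

\emph{Step 3: a family of ensembles.} For each $v\in V$, take parameters
\[
\lambda_v,\sigma_v\in[\tfrac12,\tfrac32],\qquad\rho_v\in[\tfrac12,1].
\]
Nodes remain independent, and nodes of $U$ keep their distribution. A node $v\in V$ now has signs $+1$ and $-1$ with probability $\sigma_v/(12\rho_v^2)\in[\frac1{24},\frac12]$ each. It is marked with total probability $1/24$, and only when its sign is $+1$. The activities are
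\[
a_e=\alpha\lambda_{v(e)}\big(1-\rho_{v(e)}\xi_{u(e)}\xi_{v(e)}\big),\qquad a'_e=0.
\]
This is an ensemble. Let $\Phi(\lambda,\sigma,\rho)$ be its forest mean, so $|\Phi|\leq3$ on the parameter box.

We claim that $\Phi$ is a polynomial of total degree at most $2D$ in $(\lambda,\sigma)$ and at most $2d$ in $\rho$. Expand $\E[x^Xa^J]$ according to the subforest $J'\subseteq J$ of routes that contribute the term $\rho\xi\xi$. Let $j_z$ be the degree of node $z$ in $J'$. The factors $\lambda_{v(e)}$ have total degree $|J|\leq D$. The rest of the expectation factorises over nodes:
\begin{itemize}
\item a node outside $X$ with odd $j_z$ contributes $0$;
\item a node $v\in V\setminus X$ with even $j_v\geq2$ contributes $\sigma_v\rho_v^{j_v-2}/6$;
\item a node $v\in V\cap X$ contributes $\rho_v^{j_v}/24$;
\item every other node contributes a constant.
\end{itemize}
The degree in $\sigma$ is at most $|J|\leq D$. In a non-zero term, all leaves of $J'$ lie in $X$. So every summand below is non-negative, and the degree in $\rho$ is at most
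\[
\sum_{z\in U\cup V:\,j_z\geq1}\big(j_z-2+2\cdot1[z\in X]\big)\leq2|X|\leq2d.
\]
The first inequality holds because a forest has average degree at most two. This proves the claim.

\emph{Step 4: complex parameters.} For $t\in\mathbb C^V$ with all $|t_v|\leq1/D$, let $\widehat\Phi(t)$ be the value of $\Phi$ at
\[
\lambda_v=1+t_v,\qqu\rho_v=(1+t_v)^{-1},\qquad\sigma_v=(1+t_v)^{-2}.
\]
Since $\sigma_v/\rho_v^2=\lambda_v\rho_v=1$, the formula defining $\Phi$ becomes
\begin{equation}\label{eq:phihat}
\widehat\Phi(t)=\sum_{J\text{ forest},\,X}c_{J,X}\,\E\Big[x^X\prod_{e\in J}\alpha\big(1-\xi_{u(e)}\xi_{v(e)}+t_{v(e)}\big)\Big],
\end{equation}
with signs and marks distributed as in $\nu_b$. The numbers $\lambda_v,\sigma_v$ are within $4/D$ of the \emph{midpoint} of their range, and $\rho_v$ is within $2/D$ of an \emph{endpoint} of its range. Apply Lemma~\ref{lem:growth}(a) to $(\lambda,\sigma)$ for each real $\rho$ in the box, and then Lemma~\ref{lem:growth}(b) to $\rho$. This gives
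\[
|\widehat\Phi(t)|\leq3\exp\big(16+8d/\sqrt D\big)=3e^{24}.
\]

It remains to account for the rule that each $v$ receives at most one special route. Let $\omega_v=2e^{i\vartheta_v}$, where the $\vartheta_v$ are independent with density $(1+\cos\vartheta)/2\pi$ on $[0,2\pi]$. Then $\E\,\omega_v=1$ and $\E\,\omega_v^j=0$ for all $j\geq2$. Define the polynomial $\varphi(z):=\E_\omega\widehat\Phi(z\omega)$. In the expansion of the product in \eqref{eq:phihat}, averaging over $\omega$ removes exactly the terms in which some $t_v$ appears more than once. Comparing with the definition of $\pi_J$, we see that $\varphi(b/m)$ is the forest mean of $\nu_b$.

We have $|\varphi|\leq3e^{24}$ on the disc $|z|\leq1/(2D)$. The Schwarz lemma gives $|\varphi(1/m)-\varphi(0)|=O(D/m)=O(1/\Delta)$. Together with \eqref{eq:forest} and Step 1, this proves item 2.
\end{proof}

We next make the indistinguishability exact, using parity amplification and the duality of~\cite{bivw}. The \emph{ladder} of bits $b_1,\dots,b_n$ has vertices $(j,c)$ for $0\leq j\leq n$ and $c\in\{0,1\}$. Its edge from $(j-1,c)$ to $(j,c')$ is open exactly when $b_j=c\oplus c'$. With entry $(0,0)$ and exit $(n,1)$, it realises $b_1\oplus\dots\oplus b_n$.

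\begin{lemma}\label{lem:exact}
There are a network with $N$ wires and $O(Nm\Delta^2)$ edges, and $D$-wise indistinguishable distributions $\mu_0,\mu_1$ on its subgraphs, such that a sample of $\mu_b$ realises $(b,\dots,b)$ with length $O(1)$, except with probability $O(\Delta^{-\ell})$.
\end{lemma}
\begin{proof}
Choose $b_1,\dots,b_\ell$ uniformly subject to having parity $b$, and take $N$ disjoint copies of their ladder. For each of the $4\ell$ ladder edges, plug the network of Theorem~\ref{thm:core} into its $N$ copies. Sample these networks independently, each for the bit of its ladder edge. The resulting distribution $\mu'_b$ realises $(b,\dots,b)$ with length $O(1)$, except with probability $e^{-\Omega(\Delta)}$.

Let $\bar\nu_c$ be the joint law of the four networks that depend on $b_j$, given $b_j=c$. By a hybrid argument, $\bar\nu_0-\bar\nu_1$ has norm $O(1/\Delta)$ as a functional on polynomials of degree at most $D$ with the supremum norm. By the Hahn--Banach theorem, it agrees on these polynomials with a signed measure $\psi$ satisfying $\|\psi\|_1=O(1/\Delta)$. Hence $\mu'_0-\mu'_1=2^{1-\ell}(\bar\nu_0-\bar\nu_1)^{\otimes\ell}$ agrees with $2^{1-\ell}\psi^{\otimes\ell}$ on all monomials of degree at most $D$.

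Split the latter measure as $\psi_+-\psi_-$ into its positive and negative parts. Testing against the constant $1$ shows that both have the same mass $\epsilon=O(\Delta^{-\ell})$. Take $\mu_0:=(\mu'_0+\psi_-)/(1+\epsilon)$ and $\mu_1:=(\mu'_1+\psi_+)/(1+\epsilon)$.
\end{proof}

\subsection{A separate hidden bit on each wire}

We now encrypt an arbitrary string with a local small-bias generator, in the style of~\cite{mst}, and hide the seed by Lemma~\ref{lem:exact}.

\begin{lemma}\label{lem:encrypt}
For every $n\geq m^{12}$, there are a network with $n$ wires and $O(nm\Delta^2)$ edges, and distributions $\mu_w$ for $w\in\{0,1\}^n$, such that:
\begin{enumerate}
\item a sample of $\mu_w$ realises $w$ with length $O(1)$, except with probability $O(n\Delta^{-\ell})$;
\item if $P$ has degree $q\leq n/m^{11}$, then $w\mapsto\E_{\mu_w}P$ has degree at most $q/D$.
\end{enumerate}
\end{lemma}
\begin{proof}
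Take $B:=\lceil n/N\rceil$ \emph{keys}. We first assign a list of five keys to each $i\in[n]$, so that for every $I\subseteq[n]$ with $|I|\leq n/m^{11}$, at least $|I|$ keys occur exactly once in the lists of $I$.

Choose all list entries independently and uniformly. If a set $I$ of size $j$ fails, then at least $2j$ of its $5j$ entries repeat an earlier one. The probability that some set of size $j$ fails is therefore at most
\[
\binom nj2^{5j}\Big(\frac{5j}B\Big)^{2j}\leq\Big(\frac{800eN^2j}n\Big)^j\leq\Big(\frac{800e}m\Big)^j.
\]
These bounds sum to less than $1$, so we can fix suitable lists.

To sample $\mu_w$, give each key an independent uniform bit. Let $c_i$ be the parity of $w_i$ and the five key bits of $i$. Wire $i$ is the ladder of $c_i$ and these five bits, so it realises $w_i$. Leave the edges that depend on $c_i$ as they are. Each of the other $20n$ edges carries a key bit or its negation. Split them into $O(n/N)$ groups of at most $N$ edges that carry the same literal. Into each group, plug the network of Lemma~\ref{lem:exact}, sampled independently for that literal. This gives the size bound and item 1.

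For item 2, let $P$ be a monomial and condition on the key bits. By $D$-wise indistinguishability, a plugged network contributes a constant factor unless it contains more than $D$ variables of $P$. So the conditional mean of $P$ is a fixed function of at most $q$ bits $c_i$ and at most $q/D$ key bits. Expand this function in characters, indexed by a set $I$ of at most $q$ wires and a set $Y$ of at most $q/D$ keys.

Now average over the key bits. A character gives $(-1)^{\sum_{i\in I}w_i}$ if $Y$ is the set of keys occurring an odd number of times in the lists of $I$. Otherwise it gives $0$. In the first case, $|I|\leq|Y|\leq q/D$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:graph}]
Choose $k\geq2$ with $(k-1)/(k+15)>1-\delta$, and let $\Delta:=\lfloor M^{1/\ell}\rfloor$. Put $n_j:=m^{12}(m\Delta^3)^j$, so that $n_k=\Delta^\ell\leq M$.

Let $G_0$ be a single edge from $\src$ to $\snk$ with bit $b$. Given $G_j$ with at most $n_j$ edges, obtain $G_{j+1}$ by plugging the network of Lemma~\ref{lem:encrypt} with $n_j$ wires into all edges of $G_j$. Sample it from $\mu_w$, where $w$ lists the edge bits of $G_j$, padded with zeros. For large $\Delta$, the graph $G_{j+1}$ has $O(n_jm\Delta^2)\leq n_{j+1}$ edges.

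Let $G:=G_k$ and let $\mathcal D_b$ be the law of its edge bits. Except with probability $O(n_{k-1}\Delta^{-\ell})=o(1)$, every round realises its string. Then $\src$ reaches $\snk$ exactly when $b=1$. Each round stretches paths by a factor proportional to $k\ell$, so we may take $h=k^{O(k)}$.

Consider a polynomial of degree less than $D^{j+1}$ in the edges of $G_{j+1}$. Since $D^{j+1}\leq n_j/m^{11}$, Lemma~\ref{lem:encrypt} shows that its conditional mean has degree less than $D^j$ in the edges of $G_j$. By induction, the mean of a polynomial of degree less than $D^k$ on $G$ has degree less than $1$ in $b$, and so does not depend on $b$. For large $M$ we have $D^k=\Delta^{k(k-1)}>M^{1-\delta}$. The query bound follows from Fact~\ref{fact:poly}.
\end{proof}

\section{Lower bounds for MDPs}\label{app:mdp}

In this section, implied constants depend on $\delta$. In the discounted setting we put $H:=\Gamma$. In the undiscounted setting we put $H:=\Lambda/C'$ for a large constant $C'$.

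\subsection{The instances}

Apply Result~\ref{res:graph} with $\delta/2$ in place of $\delta$ and with $M$ a small constant times $S/\log S$. Draw the edge bits from $\mathcal D_b$, and add an open loop at $\snk$. Unroll $G$ into layers $0,\dots,h$, so that each edge $e$ between consecutive layers inherits the bit $x_e$ of its original. Keep only the vertices and edges that lie on some path, open or not, from the \emph{start} $(\src,0)$ to the \emph{goal} $(\snk,h)$.

Every remaining vertex and edge becomes a state, and $s_0$ is the start. At each vertex other than the goal, the agent selects an outgoing edge through a known deterministic $A$-ary tree of depth exactly $L:=\lceil\log_A(M+1)\rceil$. Surplus actions duplicate existing ones. This uses $O(M\log M)\leq S/3$ states, and unused states lead directly to the goal. By the assumption on the horizon, we may suppose that $h(L+1)+1\leq H/4$.

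The reward is $1$ at the goal and $0$ elsewhere. The goal is absorbing, except in the undiscounted setting, where it returns to the start with probability $1/H$ per step.

For each edge state $e$ and action $a$, let $y_{e,a}:=x_e\zeta_{e,a}$. The $\zeta_{e,a}$ are independent bits of mean $\kappa:=\min\{1,\ln(100h)/A\}$. We use two kinds of transitions.
\begin{itemize}
\item In the \emph{deterministic instance}, action $a$ moves from $e$ to the head of $e$ if $y_{e,a}=1$. Otherwise it moves to an absorbing state with no reward.
\item In the \emph{stochastic instance} with parameter $\eta\in(0,1]$, action $a$ moves to the head of $e$ with probability $p_{y_{e,a}}$ and otherwise stays at $e$, where
\[
p_y:=\sin^2\big((1+\eta y)/\sqrt H\big).
\]
\end{itemize}
The second kind is the usual self-loop gadget~\cite{azar,wang}. It has $p_0,p_1=\Theta(1/H)$ and $1-p_0/p_1=\Theta(\eta)$. On $(e,a)$, its oracle applies a fixed unitary taking $|0\rangle$ to $|e\rangle$. It then rotates by $(1+\eta y_{e,a})/\sqrt H$ in the plane spanned by $e$ and its head.

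The \emph{doubled} instance consists of two independent copies, drawn for $b$ and $1-b$, and a new initial state $s_0$. One action at $s_0$ enters the first copy, and all others enter the second. The \emph{wrong} copy is the one drawn for the bit $0$.

\subsection{Values and indistinguishability}

\begin{lemma}\label{lem:gap}
There are known numbers $v_1>v_0$ such that the optimal value at the start (or the optimal gain) equals $v_1$ with probability at least $0.98$ if $b=1$, and is at most $v_0$ with probability at least $0.99$ if $b=0$. The gap $v_1-v_0$ is at least $3H/4$ for the deterministic finite-horizon instance. For the stochastic instance, it is $\Omega(\eta H)$ in the finite-horizon and discounted settings and $\Omega(\eta)$ in the undiscounted one.

The same statements hold for the $Q^*$-values of entering the two copies of a doubled finite-horizon or discounted instance. The undiscounted instance is always weakly communicating, with bias span at most $\Lambda$.
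\end{lemma}
\begin{proof}
Call $e$ \emph{fast} if $y_{e,a}=1$ for some $a$. If $b=1$, some path from start to goal has only fast edges with probability at least $0.99-h(1-\kappa)^A\geq0.98$. If $b=0$, no such path exists with probability at least $0.99$. Condition on these events. In the deterministic instance, the value is then $H-h(L+1)$ or $0$, respectively.

In the stochastic instance, let $\tau$ be the number of steps a policy takes to reach the goal. Take independent uniform variables $Z_{j,i}\in[0,1]$. Let the $i$-th attempt to leave the $j$-th edge state visited succeed when $Z_{j,i}\leq p_{y_{e,a}}$. Define
\[
G_j^y:=\min\{i:Z_{j,i}\leq p_y\},\qquad\tau^*:=hL+\sum_{j=1}^hG_j^1.
\]
Every policy has $\tau\geq\tau^*$. If $b=1$, following fast actions along a fast path gives $\tau=\tau^*$.

Let $b=0$ and fix any policy. Every trajectory has a first stage $j^*$ whose edge is not fast, and it spends $G^0_{j^*}$ steps there. Consider the event that $G_j^1\leq H/(4h)$ for all $j$ and that $G^0_{j^*}>H$. Whether $j=j^*$ is decided before any $Z_{j,i}$ is used. Given the earlier stages, a stage $j\neq j^*$ meets its condition with a fixed probability $c_1=\Omega(1)$. Stage $j^*$ meets its two conditions with a fixed probability
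\[
c_2\geq c_1(1-p_0/p_1)(1-p_0)^H=\Omega(\eta).
\]
Exactly one stage is $j^*$, so the event has probability $c_1^{h-1}c_2=\Omega(\eta)$. On this event, $\tau^*\leq H/2$ and $\tau>H$.

The finite-horizon value of the policy is $\E\max\{H-\tau,0\}$, and its discounted value is $\Gamma\,\E\gamma^\tau$. Each is therefore $\Omega(\eta H)$ below its value for $\tau^*$. In the doubled instance, all times increase by one, which does not affect these estimates.

In the undiscounted setting, a stationary policy has gain $H/(H+\E\tau)$. We have $\E\tau^*=O(H)$, and $\E\tau\geq\E\tau^*+\Omega(\eta H)$ when $b=0$, so the gap is $\Omega(\eta)$. Finally, every policy reaches the goal from every state in $O(H)$ expected steps. The MDP is thus weakly communicating, and its bias span is $O(H)\leq\Lambda$ once $C'$ is large enough.
\end{proof}

\begin{lemma}\label{lem:blind}
There is a constant $c>0$ with the following property. Let an algorithm make $q\leq cS^{1-\delta}\sqrt A$ queries to the deterministic instance, or $q\leq cS^{1-\delta}\sqrt{AH}/\eta$ queries to the stochastic one. Then its acceptance probabilities for $b=0$ and $b=1$ differ by at most $0.01$. The same holds for doubled instances.
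\end{lemma}
\begin{proof}
In the deterministic case, Fact~\ref{fact:poly} shows that the acceptance probability is a polynomial of degree at most $D':=2q$ in $y$.

In the stochastic case, regard the rotation angles as free real variables. The acceptance probability is a trigonometric polynomial of total degree at most $2q$ in them, with values in $[0,1]$. Set the angles to $H^{-1/2}+zy_{e,a}$ and expand in $z$. The coefficient of $z^j$ is a polynomial of degree at most $j$ in $y$. For Boolean $y$, Fact~\ref{fact:mb} bounds it by $(2q)^j/j!$. At $z=\eta/\sqrt H$, each term with $j>D':=11q\eta/\sqrt H+10$ has modulus at most $2^{-j}$. So the acceptance probability is within $0.002$ of a polynomial of degree at most $D'$ in $y$.

In both cases, apply Lemma~\ref{lem:thin} with $d=3D'\sqrt\kappa+5$. Averaged over $\zeta$, the acceptance probability is within $0.004$ of a polynomial of degree $O(D'/\sqrt A+1)$ in the edge bits of $G$. For small $c$ and large $S$, this degree is at most $M^{1-\delta/2}$. The polynomial then has the same mean under $\mathcal D_0$ and $\mathcal D_1$. The same argument applies to doubled instances, since $\mathcal D_0\times\mathcal D_1$ and $\mathcal D_1\times\mathcal D_0$ are also $M^{1-\delta/2}$-wise indistinguishable.
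\end{proof}

\begin{proof}[Proof of Results~\ref{res:det} and~\ref{res:sto}]
For Result~\ref{res:det}, take the deterministic instance. For Result~\ref{res:sto}, take the stochastic instance with $\eta$ a large constant times $\varepsilon/H$, or times $\varepsilon$ in the undiscounted setting. The assumptions on $\varepsilon$ ensure that $\eta\leq1$. In every case, Lemma~\ref{lem:gap} gives $v_1-v_0>2\varepsilon$.

An $\varepsilon$-accurate estimate then reveals $b$, except on instances of probability at most $0.03$. So does a correct answer to action selection in the doubled instance. A correct algorithm therefore guesses a uniformly random $b$ with probability at least $\frac23\cdot0.97>0.64$. Within the query bounds of Lemma~\ref{lem:blind}, no algorithm does better than $0.51$. Substituting the value of $\eta$ gives the stated bounds.
\end{proof}

\end{document}
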